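\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\VPM}{VPM}
\DeclareMathOperator{\PD}{PD}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Core-sets in the Hilbert geometry of the symmetric positive-definite bicone:
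How many Gaussians certify a smallest enclosing ball?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Centered $n$-variate Gaussians are parameterized by the matrix bicone $0\prec X\prec I$, whose Hilbert distance was computed by Karwowski and Nielsen.
We ask how many points of a finite set are needed to determine the radius of its smallest enclosing Hilbert ball within a factor $1+\eps$.
For small $\eps$ and up to absolute constants, the answer in the worst case is
\[
\min\left\{n^2,\ \frac{n}{\eps^2\log^2(1/\eps)}\right\}.
\]
At fixed accuracy this is the square root of the dimension.
For the Birkhoff distance on the positive-definite cone, we show that the answer is $\min\{n^2,n/\eps\}$, so the bicone needs larger core-sets than either of the two cones that form it.
Our upper bound holds for all spectrahedra, and the bicone is a worst case among them.
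\end{abstract}

\section{Introduction}

We state the enclosing ball question for Gaussians in \S\ref{sec:question} and review earlier work on core-sets in \S\ref{sec:earlier}.
The results and the plan of the paper follow in \S\ref{sec:contrib}.

\subsection{Enclosing balls of Gaussians}\label{sec:question}

Write $\Sym(n)$ for the real symmetric $n\times n$ matrices, $\PD(n)$ for the positive-definite ones, and $\preceq$ for the Loewner order.
James~\cite{James} represents a centered Gaussian of covariance $\Sigma$ by the point $\Sigma(I+\Sigma)^{-1}$ of the bicone
\[
\VPM(n)=\{X\in\Sym(n) : 0\prec X\prec I\},
\]
also called the variance-precision manifold.
Its boundary parameterizes the extended Gaussians with degenerate covariance or precision.
Karwowski and Nielsen~\cite{KN25,KN26} showed that the Hilbert distance of this convex domain is
\begin{equation}\label{eq:dH}
d_H(A,B)=\log\frac{\lambda_{\max}(\hat B^{-1}\hat A)}{\lambda_{\min}(\hat B^{-1}\hat A)},
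\qquad \hat X=X\oplus(I-X)\in\PD(2n).
\end{equation}

As an application, they propose in~\cite{KN25} to approximate smallest enclosing balls of Gaussians with the algorithm of B\u{a}doiu and Clarkson~\cite{BC03}.
In Euclidean space, that algorithm comes with a structural fact: in any dimension, some $\lceil 1/\eps\rceil$ of the points already determine the radius within a factor $1+\eps$~\cite{BC08}.
Such a subset is called a core-set, and it certifies that a given enclosing ball is nearly optimal.
\emph{How large must core-sets be in the bicone, and is the answer the same as in the cone $\PD(n)$?}

\subsection{Core-sets}\label{sec:earlier}

Hilbert balls are convex, so in dimension $D$ Helly's theorem gives $D+1$ points that determine the radius exactly; see~\cite{Banerjee} for the formulation as an LP-type problem.
For the bicone, $D=n(n+1)/2$.
We know of no smaller bound in the literature for approximate radii, in either $\VPM(n)$ or $\PD(n)$.
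Convexity of balls is not enough to give one: Brandenberg and K\"onig~\cite{BK} showed that in general normed spaces, core-sets can require a number of points linear in $D$.

The B\u{a}doiu--Clarkson iteration has been analyzed under curvature assumptions~\cite{AN,GL} and applied to Hilbert geometries in~\cite{NS}.
Core-sets in hyperbolic space, which is the Hilbert geometry of an ellipsoid, are studied in~\cite{Park}.

Two of our tools come from matrix approximation.
The first is the sparsification theorem of Batson, Spielman and Srivastava~\cite{BSS}, whose use for selecting contact points is standard~\cite{Naor}.
The second is the idea of deleting one vector of small leverage at a time, used for subset selection in~\cite{dHM,AB}.
A contrast between the rates $n/\eps$ and $n/\eps^2$ is known for a different problem, namely between A-optimal and E-optimal experimental designs~\cite{NST}.

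\subsection{Contributions and paper outline}\label{sec:contrib}

Section~\ref{sec:balls} sets up the problem in an arbitrary spectrahedral cone.
We then estimate how much of the radius $r$ of a set is lost by keeping only its best $k$ points.
\begin{itemize}
\item In Section~\ref{sec:upper}, we show that in $\VPM(n)$ the loss is at most a constant times
\[
\min\left\{\sqrt{n/k},\ e^r(e^r-1)\,n/k\right\},
\]
and that in $\PD(n)$ it is at most a constant times $rn/k$ (Theorem~\ref{thm:upper}).
The main step is a sparsification result whose error vanishes when the selected vectors are eigenvectors of the test matrix (Proposition~\ref{prop:sparse}).

\item In Section~\ref{sec:lower}, we construct sets in $\VPM(n)$, of any radius $r$, whose loss is at least a constant times
\[
\min\left\{\sqrt{n/k},\ (e^r-1)\,n/k\right\}
\]
for $k$ between $n$ and a constant times $n^2$ (Theorem~\ref{thm:lower}).

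\item In Section~\ref{sec:char}, we deduce the optimal order of the core-set size in both geometries (Theorem~\ref{thm:main}).
The logarithm appears because the hardest sets in the bicone have radius of order $\log(1/\eps)$.
\end{itemize}
Section~\ref{sec:discussion} returns to extended Gaussians and to the B\u{a}doiu--Clarkson iteration.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm and $\|\cdot\|_1$ the trace norm.

\section{Enclosing balls in Birkhoff and Hilbert geometries}\label{sec:balls}

\subsection{Spectrahedral cones}

\begin{definition}[Spectrahedral cone]
A spectrahedral cone of size $m$ is a nonempty set $K=\calL\cap\PD(m)$, where $\calL$ is a linear subspace of $\Sym(m)$.
Its Birkhoff distance is
\begin{equation}\label{eq:d}
d(X,Z)=\log\frac{\lambda_{\max}(Z^{-1}X)}{\lambda_{\min}(Z^{-1}X)}
=\max_{|u|=|v|=1}\log\left(\frac{u^\top Xu}{u^\top Zu}\cdot\frac{v^\top Zv}{v^\top Xv}\right).
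\end{equation}
\end{definition}

This is a metric on the rays of $K$, and it equals the Hilbert distance of any bounded cross-section of $K$.

\begin{example}
The cone $\PD(n)$ has size $n$.
For $\calL=\{X\oplus(tI-X) : X\in\Sym(n),\ t\in\bbR\}$, each ray of $K$ contains exactly one matrix $\hat X$ with $X\in\VPM(n)$.
By~\eqref{eq:dH}, the bicone is therefore the space of rays of a spectrahedral cone of size $2n$.
\end{example}

\subsection{Radii and core-sets}

\begin{definition}[Radius and core-set]\label{def:core}
For a finite nonempty set $S\subset K$, let
\[
\rad(S)=\min_{Z\in K}\max_{X\in S}d(X,Z),
\qquad
\rad_k(S)=\max_{T\subseteq S,\ 1\leq|T|\leq k}\rad(T).
\]
A minimizer $Z$ is a center of $S$.
A subset $T\subseteq S$ is an $\eps$-core-set if $\rad(S)\leq(1+\eps)\rad(T)$.
\end{definition}

Centers exist because closed balls are compact in the section $\tr Z=1$.
They need not be unique, and we follow~\cite{BK} in defining core-sets through the radius.

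\begin{remark}[Helly form]
Every finite set has an $\eps$-core-set of at most $k$ points if and only if the following holds.
Whenever every $k$ or fewer members of a finite family of closed balls of equal radius have a common point, all of them have a common point after the radius is multiplied by $1+\eps$.
\end{remark}

\subsection{Contact pairs}

A congruence $X\mapsto GXG^\top$ maps $K$ isometrically onto a spectrahedral cone of the same size, and it maps $\PD(m)$ onto itself.
We may therefore place a center at $I$.

\begin{proposition}[Contact pairs]\label{prop:contact}
Suppose that $S$ has center $I$ and radius $r>0$, and put $R=e^r$.
There are at most $\dim\calL$ triples $(X_j,u_j,v_j)$ and positive weights $p_j$ with sum $1$ such that:
\begin{itemize}
\item $X_j$ is a positive multiple of a point of $S$, and $I\preceq X_j\preceq RI$;
\item $u_j,v_j$ are orthonormal, with $X_ju_j=Ru_j$ and $X_jv_j=v_j$;
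\item for every $H\in\calL$,
\begin{equation}\label{eq:balance}
\sum_j p_j\,u_j^\top Hu_j=\sum_j p_j\,v_j^\top Hv_j .
\end{equation}
\end{itemize}
Moreover, $\rad_k(S)=r$ for $k\geq\dim\calL$.
\end{proposition}

\begin{proof}
Scale each $X\in S$ so that $\lambda_{\min}(X)=1$.
By~\eqref{eq:d}, the function $Z\mapsto\max_{X\in S}d(X,Z)$ is a maximum of smooth functions over a compact set of triples $(X,u,v)$.
At $Z=I$, the maximizing triples are those with $Xu=Ru$ and $Xv=v$.
The one-sided derivative in a direction $H\in\calL$ is the maximum of $v^\top Hv-u^\top Hu$ over these triples, and it is nonnegative because $I$ is a center.
By separation, $0$ is a convex combination of these linear forms on $\calL$.
They all vanish at $I$, so by Carath\'eodory's theorem $\dim\calL$ of them suffice.

For every $Z\in K$, formula~\eqref{eq:d} gives
\begin{equation}\label{eq:first}
d(X_j,Z)\geq r+\log\frac{v_j^\top Zv_j}{u_j^\top Zu_j}.
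\end{equation}
By~\eqref{eq:balance}, the logarithm is nonnegative for some $j$.
Hence the points $X_j$ have radius $r$.
\end{proof}

\section{Upper bounds for spectrahedral cones}\label{sec:upper}

We keep the notation of Proposition~\ref{prop:contact}, put $\mu=2m+1$, and fix an integer $k\geq4\mu$.

\subsection{A bound independent of the radius}

We use the following form of the theorem of Batson, Spielman and Srivastava.

\begin{proposition}[\cite{BSS}]\label{prop:BSS}
Given finitely many vectors $\xi_j\in\bbR^M$ and a real number $q>1$, there are $s_j\geq0$, at most $\lceil qM\rceil$ of them nonzero, such that
\[
\sum_j\xi_j\xi_j^\top\preceq\sum_j s_j\xi_j\xi_j^\top\preceq
\left(\frac{\sqrt q+1}{\sqrt q-1}\right)^2\sum_j\xi_j\xi_j^\top .
\]
\end{proposition}

\begin{proposition}\label{prop:sqrt}
We have $r-\rad_k(S)\leq7\sqrt{m/k}$.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:BSS} to $\xi_j=\sqrt{p_j}\,(u_j,v_j)\in\bbR^{2m}$ with $q=k/(2m)\geq4$.
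Let $Z$ be a center of $T=\{X_j : s_j>0\}$, and let $\Delta=r-\rad(T)$.
Using the two diagonal blocks and~\eqref{eq:first}, we obtain
\[
\sum_j p_jv_j^\top Zv_j
\leq\sum_j s_jp_jv_j^\top Zv_j
\leq e^{-\Delta}\sum_j s_jp_ju_j^\top Zu_j
\leq e^{-\Delta}\left(\frac{\sqrt q+1}{\sqrt q-1}\right)^2\sum_j p_ju_j^\top Zu_j .
\]
The first and last sums are equal by~\eqref{eq:balance}.
Thus $\Delta\leq4\artanh(q^{-1/2})\leq7\sqrt{m/k}$.
\end{proof}

\subsection{Sparsification by deletion}

Proposition~\ref{prop:sqrt} gives no relative bound for small $r$.
To improve it, we will use the fact that $u_j$ and $v_j$ are approximate eigenvectors of any competing center.
The corresponding eigenvalue depends on $j$, so we need a sparsification whose error does not depend on these eigenvalues.
This is the purpose of the conditions $h_j\perp x_j$ below.

\begin{lemma}[Leverage bound]\label{lem:leverage}
Let $x_1,\ldots,x_N\in\bbR^m$ be unit vectors with $m\geq2$, let $a_1,\ldots,a_N\in\bbR^m$, and let $\ell$ be a linear form on $(\bbR^m)^N$.
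Put
\[
\calN=\Big\{h\in(\bbR^m)^N : h_j\perp x_j\text{ for all }j,\quad \sum_j h_ja_j^\top=0,\quad \ell(h)=0\Big\}.
\]
There are numbers $\beta_j\geq0$ with $\sum_j\beta_j\leq\mu$ and the following property.
If $\beta_j<1$ and $\zeta\perp x_j$, then some $h\in\calN$ satisfies
\[
h_j=\zeta,\qquad \sum_{i\neq j}|h_i|^2\leq\frac{\beta_j}{1-\beta_j}\,|\zeta|^2 .
\]
\end{lemma}

\begin{proof}
Write $\zeta^{(j)}\in(\bbR^m)^N$ for the vector with $\zeta$ in position $j$ and zeros elsewhere, and write $P$ for orthogonal projections.
Let $\beta_j$ be the maximum of $\dist(\zeta^{(j)},\calN)^2$ over unit vectors $\zeta\perp x_j$, and let $z_j$ attain it.
Let $\calX$ be the span of the $x_j^{(j)}$ and $\calZ$ the span of the $z_j^{(j)}$.
These $2N$ vectors are orthonormal.

The equation $\sum_jh_ja_j^\top=0$ says that $h$ is orthogonal to $\calR=\{(Wa_j)_j : W\in\bbR^{m\times m}\}$.
Let $G$ be the orthogonal projection of $\bbR^N$ onto $\{(\inner{a_j}{y})_j : y\in\bbR^m\}$.
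Then $(P_\calR h)_j=\sum_iG_{ji}h_i$, and therefore
\[
\tr(P_\calR P_\calX)=\tr(P_\calR P_\calZ)=\tr G\leq m .
\]
Choose an orthonormal basis $(\rho_i)$ of $\calR$ for which the vectors $P_\calX\rho_i$ are pairwise orthogonal.
Put $s_i=|P_\calX\rho_i|^2$ and $t_i=|P_\calZ\rho_i|^2$.
Then $s_i+t_i\leq1$ and $\sum_i(s_i+t_i)\leq2m$.
The vectors $(\rho_i-P_\calX\rho_i)/\sqrt{1-s_i}$ with $s_i<1$ form an orthonormal basis of the orthogonal complement of $\calX$ in $\calX+\calR$.
Since $\calZ\perp\calX$,
\[
\sum_j\big|P_{\calX+\calR}\,z_j^{(j)}\big|^2=\sum_{i:\,s_i<1}\frac{t_i}{1-s_i}\leq\sum_i(s_i+t_i)\leq2m .
\]
Here we used $(s+t)(1-s)-t=s(1-s-t)\geq0$.
The space $\calN^\perp$ contains $\calX+\calR$ with codimension at most one.
The extra direction adds at most $1$ to the sum, so $\sum_j\beta_j\leq2m+1$.

Finally, $Q\zeta=(P_\calN\zeta^{(j)})_j$ defines a symmetric operator on $x_j^\perp$ with $Q\succeq(1-\beta_j)I$.
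If $\beta_j<1$, take $h=P_\calN(Q^{-1}\zeta)^{(j)}$.
Then $h_j=\zeta$ and $|h|^2=\inner{Q^{-1}\zeta}{\zeta}\leq|\zeta|^2/(1-\beta_j)$.
\end{proof}

\begin{proposition}[Sparsification]\label{prop:sparse}
Let $(x_j,y_j)$ be finitely many orthonormal pairs in $\bbR^m$, let $p$ be a probability vector, and let $k\geq4\mu$.
There is a probability vector $w$ with at most $k$ nonzero entries such that every matrix $H$ with $\sum_jp_j\,y_j^\top Hx_j=0$ satisfies
\[
\Big(\sum_jw_j\,y_j^\top Hx_j\Big)^2\leq\frac{2\mu}{k}\sum_jw_j\dist(Hx_j,\bbR x_j)^2 .
\]
\end{proposition}

\begin{proof}
Call a family $(c_j)$ of vectors in $\bbR^m$ feasible if
\[
c_j\perp x_j\text{ for all }j,\qquad
\sum_jc_jx_j^\top=\sum_jp_jy_jx_j^\top,\qquad
\sum_j\inner{c_j}{y_j}=1 .
\]
Let $L_N$ be the infimum of $\sum_j|c_j|$ over feasible families with at most $N$ nonzero terms.
It is attained whenever it is finite.
The family $c_j=p_jy_j$ shows that $L_N\leq1$ for large $N$.
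We claim that
\begin{equation}\label{eq:step}
L_{N-1}\leq\left(1+\frac{\mu}{N^2}\right)L_N\qquad\text{for }N>4\mu .
\end{equation}

Let $(c_j)$ attain $L_N$.
If it has fewer than $N$ nonzero terms, there is nothing to prove.
Otherwise, restrict to its support and apply Lemma~\ref{lem:leverage} with
\[
a_j=|c_j|^{1/2}x_j,\qquad \ell(h)=\sum_j|c_j|^{1/2}\inner{h_j}{y_j}.
\]
For every $h\in\calN$, the family $c_i'=c_i+|c_i|^{1/2}h_i$ is feasible.
By minimality, the first variation $\sum_i|c_i|^{-1/2}\inner{c_i}{h_i}$ vanishes on $\calN$.

By averaging, some index $j$ satisfies $\beta_j/\mu+|c_j|/L_N\leq2/N$.
For this index, $\beta_j\leq1/2$, and $\beta_j|c_j|\leq\mu L_N/N^2$ by the arithmetic-geometric mean inequality.
Take the vector $h$ that the lemma gives for $\zeta=-|c_j|^{-1/2}c_j$.
Then $c_j'=0$, and the vanishing of the first variation reads $\sum_{i\neq j}|c_i|^{-1/2}\inner{c_i}{h_i}=|c_j|$.
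Using $|c_i'|\leq(|c_i'|^2+|c_i|^2)/(2|c_i|)$, we get
\[
\sum_{i\neq j}|c_i'|
\leq\sum_{i\neq j}\Big(|c_i|+|c_i|^{-1/2}\inner{c_i}{h_i}+\tfrac12|h_i|^2\Big)
\leq L_N+\frac{\beta_j|c_j|}{2(1-\beta_j)}
\leq L_N+\frac{\mu L_N}{N^2}.
\]
This proves~\eqref{eq:step}.
Since $\sum_{N>k}N^{-2}\leq1/k$, it follows that $L_k\leq e^{\mu/k}$.

Now let $(c_j)$ attain $L_k$.
Put $w_j=|c_j|/L_k$ and, on the support, $\delta_j=y_j-c_j/|c_j|$.
Then $\delta_j\perp x_j$ and
\[
\sum_jw_j|\delta_j|^2=2-\frac{2}{L_k}\leq\frac{2\mu}{k}.
\]
For $H$ as in the statement, feasibility gives $\sum_jc_j^\top Hx_j=0$, so
$\sum_jw_j\,y_j^\top Hx_j=\sum_jw_j\,\delta_j^\top Hx_j$.
Since $|\delta_j^\top Hx_j|\leq|\delta_j|\dist(Hx_j,\bbR x_j)$, the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{A bound depending on the radius}

\begin{theorem}[Upper bound on the loss]\label{thm:upper}
Let $S$ be a finite set of radius $r$ in a spectrahedral cone $K$ of size $m$, and let $k\geq8m+4$.
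Then
\[
r-\rad_k(S)\leq\min\left\{7\sqrt{\frac mk},\ \ 36\,e^r(e^r-1)\,\frac mk\right\}.
\]
If $K=\PD(m)$, then also $r-\rad_k(S)\leq36\,rm/k$.
\end{theorem}

\begin{proof}
We may assume $r>0$.
The first bound is Proposition~\ref{prop:sqrt}.
For the others, put
\[
x_j=\frac{u_j+v_j}{\sqrt2},\qquad y_j=\frac{u_j-v_j}{\sqrt2}.
\]
For symmetric $H$ we have $2y_j^\top Hx_j=u_j^\top Hu_j-v_j^\top Hv_j$.
By~\eqref{eq:balance}, Proposition~\ref{prop:sparse} therefore applies to every $H\in\calL$.
Let $w$ be the vector it provides, let $Z$ be a center of $T=\{X_j : w_j>0\}$, and let $\Delta=r-\rad(T)\geq0$.
From now on, $j$ runs over the support of $w$.

Suppose that $H\in\calL$ and $\Lambda>0$ satisfy, for each $j$,
\begin{equation}\label{eq:approx}
Hv_j=\nu_jv_j-E_jv_j,\qquad Hu_j=(\nu_j+\tau_j)u_j+F_ju_j,
\end{equation}
where $\nu_j\in\bbR$, $\Delta\leq\tau_j\leq\Lambda$ and $0\preceq E_j,F_j\preceq\Lambda I$.
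Then
\[
g_j:=2y_j^\top Hx_j=\tau_j+u_j^\top F_ju_j+v_j^\top E_jv_j\geq\Delta .
\]
Since $E_j^2\preceq\Lambda E_j$ and $F_j^2\preceq\Lambda F_j$, we also have
\[
|Hx_j-\nu_jx_j|^2=\tfrac12|\tau_ju_j+F_ju_j-E_jv_j|^2
\leq\tfrac32\big(\tau_j^2+|F_ju_j|^2+|E_jv_j|^2\big)\leq\tfrac32\Lambda g_j .
\]
With $g=\sum_jw_jg_j$, Proposition~\ref{prop:sparse} gives $g^2/4\leq3\mu\Lambda g/k$.
Hence
\begin{equation}\label{eq:Lambda}
\Delta\leq g\leq\frac{12\mu\Lambda}{k}\leq36\Lambda\,\frac mk .
\end{equation}

It remains to choose $H$.
Scale $Z$ so that $\lambda_{\min}(Z)=1$, and let $\alpha_j\leq\lambda_j$ be the extreme eigenvalues of $X_j^{-1}Z$.
Then
\[
\alpha_jX_j\preceq Z\preceq\lambda_jX_j,\qquad \lambda_j\leq Re^{-\Delta}\alpha_j .
\]
Also $\alpha_j\leq1$ because $X_j\succeq I$, and $\lambda_j\geq v_j^\top Zv_j\geq1$.

For a general cone, take
\[
H=Z,\quad E_j=\lambda_jX_j-Z,\quad F_j=Z-\alpha_jX_j,\quad \nu_j=\lambda_j,\quad \tau_j=R\alpha_j-\lambda_j .
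\]
Then $E_j+F_j=(\lambda_j-\alpha_j)X_j\preceq R(R-1)I$ and $\Delta\leq(e^\Delta-1)\lambda_j\leq\tau_j\leq R-1$.
So~\eqref{eq:approx} holds with $\Lambda=R(R-1)$.

For $K=\PD(m)$, the matrix $\log Z$ also lies in $\calL$.
Take
\[
H=\log Z,\quad E_j=\log(\lambda_jX_j)-H,\quad F_j=H-\log(\alpha_jX_j),\quad
\nu_j=\log\lambda_j,\quad \tau_j=r-d(X_j,Z).
\]
The logarithm is operator monotone, so $E_j,F_j\succeq0$.
Moreover $E_j+F_j=d(X_j,Z)\,I\preceq rI$.
So~\eqref{eq:approx} holds with $\Lambda=r$.
In both cases,~\eqref{eq:Lambda} is the stated bound.
\end{proof}

\section{Lower bounds for the bicone and the cone}\label{sec:lower}

We first build two families of unit vectors that no quadratic form separates, although every small subfamily of the first is separated from the second with a large margin.
We then turn these vectors into points of the bicone.

\subsection{Two families of unit vectors}

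We need two standard facts about independent standard Gaussian variables~\cite{DS}.
For a $d\times q$ matrix of them with $q\leq d$, the expected smallest singular value is at least $\sqrt d-\sqrt q$, and the expected largest one is at most $\sqrt d+\sqrt q$.
An $L$-Lipschitz function of them exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$, and the same holds for the lower tail.

\begin{lemma}\label{lem:random}
Let $d$ be a multiple of $4$, and let $s$ be an integer with $1\leq s\leq d/500$.
There are $G_1,\ldots,G_d\in\bbR^{d\times s}$ with $\|G_i\|\leq3$ and the following property.
For every $J\subset\{1,\ldots,d\}$ with $|J|=d/4$ and all unit vectors $\xi_i\in\bbR^s$, the matrix with columns $G_i\xi_i$, $i\in J$, has trace norm at least $d/32$.
\end{lemma}

\begin{proof}
Give the $G_i$ independent $N(0,1/d)$ entries.
Each event $\|G_i\|>3$ has probability at most $e^{-d/2}$.

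For fixed $J$ and $(\xi_i)$, the $d\times(d/4)$ matrix in the statement has independent $N(0,1/d)$ entries.
Its expected trace norm is at least $(d/4)(1-\frac12)=d/8$.
As a function of the underlying standard Gaussian variables, the trace norm is Lipschitz with constant $\sqrt{d/4}/\sqrt d=\frac12$.
It is therefore below $d/16$ with probability at most $e^{-d^2/128}$.

Take a $\frac1{24}$-net of the unit sphere of $\bbR^s$ with at most $49^s$ points.
Since $d\geq500s$,
\[
de^{-d/2}+2^d\,49^{sd/4}\,e^{-d^2/128}<1 .
\]
Hence for some outcome, all $\|G_i\|\leq3$ and the trace norm is at least $d/16$ for all $J$ and all $\xi_i$ in the net.
Replacing arbitrary unit vectors by their nearest net points changes the trace norm by at most $(d/4)(3/24)=d/32$.
\end{proof}

For a set $\calA$ of unit vectors, let $C(\calA)$ be the convex hull of $\{aa^\top : a\in\calA\}$.

\begin{lemma}[Two families]\label{lem:families}
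There are absolute constants $c_1,c_2>0$ such that, whenever $n\leq k\leq c_1n^2$, there are finite sets $\calA,\calB$ of unit vectors in $\bbR^{n-2}$ and a number $\eta\in[c_2\sqrt{n/k},1]$ with the following properties.
\begin{enumerate}
\item[(i)] Every symmetric $W$ satisfies $\max_{a\in\calA}a^\top Wa\geq\min_{b\in\calB}b^\top Wb$.
\item[(ii)] For every $\calA'\subseteq\calA$ with $|\calA'|\leq k$, some symmetric $Y$ with $\|Y\|\leq1$ satisfies
\[
a^\top Ya\leq-\eta\quad(a\in\calA'),\qquad b^\top Yb\geq\eta\quad(b\in\calB).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take $c_1=1/22500$, so that $n\geq22500$.
Let $d$ be the largest multiple of $4$ with $2d\leq n-2$, and let $s=\lceil4k/d\rceil$.
Then $d\geq n/3$ and $s\leq15k/n\leq d/500$.
We work in $\bbR^d\oplus\bbR^d\subseteq\bbR^{n-2}$.
With $G_i$ as in Lemma~\ref{lem:random}, put
\[
g_{il}=G_i\big(e_l-\tfrac1s\mathbf 1\big),\qquad 1\leq i\leq d,\quad 1\leq l\leq s,
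\]
where $e_l$ is a coordinate vector and $\mathbf 1$ is the all-ones vector.
Thus $|g_{il}|\leq3$ and $\sum_lg_{il}=0$.

Let $\calA$ consist of the vectors $(g_{il},e_i)$, normalized.
Let $\calB$ consist of the nonzero vectors $(g_{il},0)$ and the vectors $(0,\sigma)$ with $\sigma\in\{\pm1\}^d$, normalized.
Writing $x^{\otimes2}=xx^\top$, we have
\[
\sum_{i,l}(g_{il},e_i)^{\otimes2}=\sum_{i,l}(g_{il},0)^{\otimes2}+\frac{s}{2^d}\sum_\sigma(0,\sigma)^{\otimes2}.
\]
Dividing by the trace gives a common point of $C(\calA)$ and $C(\calB)$, which proves (i).

For (ii), we may assume that $\calA'$ is nonempty.
Let $A\in C(\calA')$ and $B\in C(\calB)$.
We claim that
\begin{equation}\label{eq:gap}
\delta:=\|A-B\|_1\geq\frac{1}{1000\sqrt s}.
\end{equation}
We may assume $\delta\leq1/160$.
Write $A=\sum w_{il}(g_{il},e_i)^{\otimes2}$ with $w_{il}\geq0$ and at most $k$ nonzero coefficients.
Put $\omega_i=\sum_lw_{il}$ and $\omega=\sum_i\omega_i$.
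Since $\tr A=1$, we have $\omega\geq1/10$.

The second diagonal block of $A$ has diagonal entries $\omega_i$, while that of $B$ has constant diagonal.
The trace norm dominates the $\ell_1$ norm of the diagonal, so
\[
\sum_i|\omega_i-\omega/d|\leq2\delta\leq\omega/8 .
\]
Hence at most $d/4$ indices $i$ have $\omega_i<\omega/(2d)$.
Also, at most $2k/s\leq d/2$ indices $i$ have more than $s/2$ nonzero coefficients $w_{il}$.
Choose a set $J$ of $d/4$ indices of neither kind.

The off-diagonal block of $B$ is zero.
That of $A$ has columns $G_i\xi_i$, where $\xi_i=(w_{il}-\omega_i/s)_l$.
For $i\in J$, at least $s/2$ entries of $\xi_i$ equal $-\omega_i/s$, so
\[
|\xi_i|\geq\frac{\omega_i}{\sqrt{2s}}\geq\frac1{20d\sqrt{2s}} .
\]
Passing to a submatrix and shrinking its columns cannot increase the trace norm.
Lemma~\ref{lem:random} therefore gives $\delta\geq\frac{d}{32}\cdot\frac1{20d\sqrt{2s}}$, which proves~\eqref{eq:gap}.

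The operator norm is dual to the trace norm.
Separating $C(\calA')$ from $C(\calB)$, we obtain a symmetric $Y_0$ with $\|Y_0\|\leq1$ and
\[
\min_{b\in\calB}b^\top Y_0b-\max_{a\in\calA'}a^\top Y_0a\geq\frac1{1000\sqrt s}.
\]
Let $y\in[-1,1]$ be the average of this minimum and this maximum.
Then $Y=(Y_0-yI)/2$ satisfies (ii) with $\eta=1/(4000\sqrt s)$.
Since $s\leq15k/n$, we may take $c_2=1/(4000\sqrt{15})$.
\end{proof}

\subsection{Sets without small core-sets}

The next lemma says how far a center can move in the direction $Y$.
The allowed step $t$ has order $\eta$ when $\theta=\frac12$, but it has order $1$ when $1-\theta\leq\eta$.

\begin{lemma}\label{lem:move}
Let $0<\theta<1$ and $0<\eta\leq1$.
Let $a$ be a unit vector and $Y$ a symmetric matrix with $\|Y\|\leq1$ and $a^\top Ya\leq-\eta$.
If $0\leq t\leq\min\{\frac\theta4,\frac{\eta\theta}{4(1-\theta)}\}$, then
\[
I+tY\preceq\frac{1-t\eta/2}{1-\theta}\,(I-\theta aa^\top).
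\]
\end{lemma}

\begin{proof}
Write the right side minus the left side in blocks along $\bbR a\oplus a^\perp$.
The first diagonal block is at least $t\eta/2$.
The second is at least $\frac{1-t\eta/2}{1-\theta}-1-t\geq\frac{\theta}{2(1-\theta)}$.
The off-diagonal block has norm at most $t$, and $t^2\leq\frac{t\eta}2\cdot\frac\theta{2(1-\theta)}$.
\end{proof}

\begin{theorem}[Lower bound on the loss]\label{thm:lower}
There is an absolute constant $c_3>0$ with the following property.
For $n\leq k\leq c_1n^2$ and every $r>0$, some finite set $S\subset\VPM(n)$ of radius $r$ satisfies
\[
r-\rad_k(S)\geq c_3\min\left\{\sqrt{\frac nk},\ (e^r-1)\,\frac nk\right\}.
\]
\end{theorem}

\begin{proof}
Put $R=e^r$, $\theta=\frac{R-1}{R+3}$ and $\phi=\frac{R-1}{3R+1}$.
Then
\[
\frac{1+3\theta}{1-\theta}=\frac{1+\phi}{1-3\phi}=R,\qquad 0<\theta<1,\qquad \frac\theta3\leq\phi<\frac13 .
\]
Take $\calA,\calB,\eta$ from Lemma~\ref{lem:families}.
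Let $S$ consist of the following matrices, with blocks of sizes $1$, $1$ and $n-2$:
\begin{align*}
X_a&=\tfrac{1+3\theta}{10}\oplus\tfrac12\oplus\tfrac12(I-\theta aa^\top)\qquad(a\in\calA),\\
X_b&=\tfrac{1+3\theta}{10}\oplus\tfrac12\oplus\tfrac12(I+\theta bb^\top)\qquad(b\in\calB),\\
X_\pm&=\tfrac{1-3\phi}{10}\oplus\tfrac{1\pm\phi}2\oplus\tfrac12I .
\end{align*}

\emph{The whole set has radius $r$.}
By~\eqref{eq:dH}, every point of $S$ is at distance $r$ from $\frac1{10}\oplus\frac12\oplus\frac12I$.
Conversely, let $Z\in\VPM(n)$ be arbitrary, with diagonal blocks $z_1,z_2,W$.
Testing~\eqref{eq:d} for $\hat X,\hat Z$ on the first two coordinate vectors and on $a,b$ gives
\[
e^{d_H(X_a,Z)}\geq R\,\frac{2a^\top Wa}{10z_1},\qquad
e^{d_H(X_b,Z)}\geq R\,\frac{2(1-b^\top Wb)}{10z_1},
\]
\[
e^{d_H(X_+,Z)}\geq R\,\frac{10z_1}{2z_2},\qquad
e^{d_H(X_-,Z)}\geq R\,\frac{10z_1}{2(1-z_2)}.
\]
By Lemma~\ref{lem:families}(i), some bound in the first line is at least $R/(10z_1)$.
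One of the bounds in the second line is at least $10z_1R$.
One of these two numbers is at least $R$, so $\rad(S)=r$.

\emph{Small subsets have smaller radius.}
Let $T\subseteq S$ have at most $k$ points.
Take $Y$ from Lemma~\ref{lem:families}(ii) for $\calA'=\{a\in\calA : X_a\in T\}$, and put
\[
t=\min\left\{\frac\theta6,\frac{(R-1)\eta}{16}\right\},\qquad
\gamma=\frac{t\eta}4\leq\frac\theta{24},\qquad
Z=\tfrac{1-\gamma}{10}\oplus\tfrac12\oplus\tfrac12(I+tY).
\]
Lemma~\ref{lem:move} applies because $\theta/(1-\theta)=(R-1)/4$.

For $a\in\calA'$, the eigenvalues of $\hat Z^{-1}\hat X_a$ coming from the scalar blocks are
\[
\frac{1+3\theta}{1-\gamma},\qquad \frac{9-3\theta}{9+\gamma},\qquad 1,\qquad 1 .
\]
By Lemma~\ref{lem:move}, those of $(I+tY)^{-1}(I-\theta aa^\top)$ lie in $[\frac{1-\theta}{1-2\gamma},\frac1{1-t}]$.
Those of $(I-tY)^{-1}(I+\theta aa^\top)$ lie in $[\frac1{1+t},\frac{1+\theta}{1-t}]$.
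The bounds on $t$ and $\gamma$ give
\[
\frac{1-\theta}{1-2\gamma}\leq1-\frac\theta2\leq\min\left\{\frac{9-3\theta}{9+\gamma},\frac1{1+t}\right\},
\qquad \frac{1+\theta}{1-t}\leq1+3\theta .
\]
All the eigenvalues therefore lie in $[\frac{1-\theta}{1-2\gamma},\frac{1+3\theta}{1-\gamma}]$, and
\[
e^{d_H(X_a,Z)}\leq R\,\frac{1-2\gamma}{1-\gamma}\leq R(1-\gamma).
\]
The same bound holds for every $X_b$, with $-Y$ in place of $Y$ and the two large blocks exchanged.

For $X_\pm$, the eigenvalues are $\frac{1-3\phi}{1-\gamma}$, $\frac{9+3\phi}{9+\gamma}$, $1+\phi$, $1-\phi$, and numbers in $[\frac1{1+t},\frac1{1-t}]$.
Since $\gamma\leq t\leq\phi/2$, the smallest is $\frac{1-3\phi}{1-\gamma}$ and the largest is $1+\phi$.
Thus $e^{d_H(X_\pm,Z)}=R(1-\gamma)$.

It follows that $\rad(T)\leq r-\gamma$.
Finally, $\theta\geq\frac15\min\{1,R-1\}$ and $\eta\leq1$ give
$\gamma\geq\frac1{120}\min\{\eta,(R-1)\eta^2\}$, and $\eta\geq c_2\sqrt{n/k}$.
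\end{proof}

\begin{remark}
For large $r$, the points $X_a$ have nearly singular covariance and the points $X_b$ have nearly singular precision.
Having both kinds of degeneracy is what lets us apply Lemma~\ref{lem:move} to $Y$ and to $-Y$ with a step of order $1$.
In $\PD(n)$ the symmetry $X\mapsto I-X$ is replaced by inversion, which is not affine, and the step below has only order $\eta$.
\end{remark}

\begin{proposition}[Lower bound in the cone]\label{prop:lowerPD}
For $n\leq k\leq c_1n^2$, some finite set $S\subset\PD(n)$ of radius $\log4$ satisfies
$\log4-\rad_k(S)\geq c_2^2n/(128k)$.
\end{proposition}

\begin{proof}
View $\calA,\calB$ in $\bbR^{n-1}$, and let $S$ consist of the matrices
\[
X_a=2\oplus(I-\tfrac12aa^\top)\quad(a\in\calA),\qquad
X_b=\big(2\oplus(I-\tfrac12bb^\top)\big)^{-1}\quad(b\in\calB).
\]
They are at distance $\log4$ from $I$.
If $Z\succ0$ has diagonal blocks $z,W$, then~\eqref{eq:d} gives $e^{d(X_a,Z)}\geq4a^\top Wa/z$ and $e^{d(X_b,Z)}\geq4z/b^\top Wb$.
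By Lemma~\ref{lem:families}(i), $\rad(S)=\log4$.

Given $T\subseteq S$ with at most $k$ points, choose $Y$ as before and extend it by zero.
Put $t=\eta/32$ and $Z=1\oplus(I+tY)$.
For $X_a\in T$, the largest eigenvalue of $Z^{-1}X_a$ is $2$, and Lemma~\ref{lem:move} with $\theta=\frac12$ gives $e^{d(X_a,Z)}\leq4(1-t\eta/2)$.

Next, $(I+tY)^{-1}=I+2tY'$, where $Y'=-\frac12Y+\frac t2Y^2(I+tY)^{-1}$.
We have $\|Y'\|\leq1$ and $b^\top Y'b\leq-\eta/2+t\leq-\eta/4$.
Lemma~\ref{lem:move} with $(Y',\eta/4,2t)$ in place of $(Y,\eta,t)$ gives
\[
e^{d(X_b,Z)}=e^{d(X_b^{-1},Z^{-1})}\leq4(1-t\eta/4).
\]
Thus $\rad(T)\leq\log4-\eta^2/128$.
\end{proof}

\section{The optimal size of core-sets}\label{sec:char}

We write $f\asymp g$ if $f/g$ lies between two positive absolute constants.

\begin{theorem}[Size of core-sets]\label{thm:main}
There is $\eps_0>0$ such that the following holds for all $n\geq2$ and $0<\eps\leq\eps_0$.
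For a class of finite sets, let $\kappa$ be the least integer such that every set in the class has an $\eps$-core-set of at most $\kappa$ points.
\begin{enumerate}
\item[(i)] For subsets of $\VPM(n)$ with the Hilbert distance,
\[
\kappa\asymp\min\left\{n^2,\ \frac{n}{\eps^2\log^2(1/\eps)}\right\}.
\]
The upper bound holds in every spectrahedral cone of size at most $2n$.
\item[(ii)] For subsets of $\VPM(n)$ of radius at most $1$, we have $\kappa\asymp\min\{n^2,n/\eps\}$.
\item[(iii)] For subsets of $\PD(n)$ with the Birkhoff distance, of any radius, we have $\kappa\asymp\min\{n^2,n/\eps\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Sets of radius $0$ need only one point.
For a set $S$ of radius $r>0$, write $\Delta=r-\rad_k(S)$.
An $\eps$-core-set of at most $k$ points exists if $\Delta/r\leq\eps/2$, and does not exist if $\Delta/r\geq\eps$.

\emph{Upper bounds.}
Proposition~\ref{prop:contact} gives $\kappa=O(n^2)$ in all three cases.
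The bounds $O(n/\eps)$ in (ii) and (iii) follow from Theorem~\ref{thm:upper}, since $e^r(e^r-1)\leq5r$ for $r\leq1$.

For (i), let $m\leq2n$ be the size of the cone, let $k\geq12m$, and put $x=m/k$ and $r_0=\frac14\log(1/x)$.
If $r\geq r_0$, use the first bound of Theorem~\ref{thm:upper}.
If $r\leq r_0$, use the second, together with the fact that $e^r(e^r-1)/r$ is increasing.
In both cases,
\[
\frac\Delta r\leq\frac{144\sqrt x}{\log(1/x)} .
\]
Take the least $k$ with $\sqrt x\leq\eps\log(1/\eps)/288$.
Then $k\geq12m$ and $x\leq\eps$, so $\Delta/r\leq\eps/2$.

\emph{Lower bounds.}
If $n<1/c_1$, then $n^2$ is bounded and $\kappa\geq1$ suffices.
Assume $n\geq1/c_1$.
For (i), put $C=\max\{1,2/c_3\}$ and
\[
k=\left\lfloor\min\left\{c_1n^2,\ \frac{n}{C^2\eps^2\log^2(1/\eps)}\right\}\right\rfloor .
\]
If $\eps_0$ is small enough, then $k\geq n$.
Apply Theorem~\ref{thm:lower} with $r=\log(1+\sqrt{k/n})\leq2\log(1/\eps)$.
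The resulting set satisfies
\[
\frac\Delta r\geq\frac{c_3\sqrt{n/k}}{2\log(1/\eps)}\geq\eps,
\]
so $\kappa>k$.

For (ii) and (iii), Theorem~\ref{thm:lower} with $r=1$ and Proposition~\ref{prop:lowerPD} give sets with $\Delta/r\geq cn/k$, for an absolute constant $c>0$.
Take $k=\lfloor\min\{c_1n^2,cn/\eps\}\rfloor$, which is at least $n$ if $\eps_0\leq c$.
\end{proof}

\section{Discussion and perspectives}\label{sec:discussion}

Table~\ref{tab} compares the two matrix geometries with Euclidean space.
We have not tried to optimize the absolute constants.

\begin{table}[ht]
\centering
\caption{Order of the worst-case core-set size.}\label{tab}
\medskip
\begin{tabular}{lccc}
 & Euclidean $\bbR^D$~\cite{BC08} & Birkhoff $\PD(n)$ & Hilbert $\VPM(n)$\\ \hline
Exact radius & $D$ & $n^2$ & $n^2$\\
Factor $1+\eps$, radius $\leq1$ & $\min\{D,1/\eps\}$ & $\min\{n^2,n/\eps\}$ & $\min\{n^2,n/\eps\}$\\
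Factor $1+\eps$, any radius & $\min\{D,1/\eps\}$ & $\min\{n^2,n/\eps\}$ & $\min\{n^2,n/(\eps\log\frac1\eps)^2\}$\\ \hline
\end{tabular}
\end{table}

To compare degenerate Gaussians, Karwowski and Nielsen~\cite{KN25} use the Hilbert distance of the enlarged domain $\{-\delta I\prec X\prec(1+\delta)I\}$, which is an affine image of $\VPM(n)$.
For that distance, the closed bicone lies within $\log(1+1/\delta)$ of $I/2$.
Since $e^r-1\leq re^r$, Theorem~\ref{thm:upper} gives every finite set of extended Gaussians an $\eps$-core-set of size $O\big((1+1/\delta)^2n/\eps\big)$, with centers taken in the enlarged domain.
A fixed enlargement thus restores the rate $n/\eps$.

The B\u{a}doiu--Clarkson iteration itself can fail in the bicone when $n\geq3$.
Started at a data point and moving along straight segments, it stays in the convex hull of the data.
As in non-Euclidean normed spaces~\cite{Klee}, that hull may contain no center.
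For $0<\tau<1$, the $n$ points
\[
X_i=\tfrac12\big(I+\tau(2e_ie_i^\top-I)\big)
\]
are at distance $2\artanh\tau$ from $I/2$.
A convex combination $Z$ of them gives weight at most $1/n$ to some $X_i$.
Testing~\eqref{eq:d} on $e_i$ in the two blocks of $\hat X_i$ and $\hat Z$ yields
\[
d_H(X_i,Z)\geq2\artanh\tau+2\artanh\big((1-2/n)\tau\big).
\]
Letting $\tau\to0$, we see that the iteration cannot guarantee a factor smaller than $2-2/n$.

Two questions remain open.
First, our bounds on the loss at a prescribed radius differ by a factor of up to $e^r$.
This affects only the constants in Theorem~\ref{thm:main}, but the exact dependence on $r$ is unknown.
Second, one may require in addition that some smallest enclosing ball of the core-set, enlarged by the factor $1+\eps$, covers all the data~\cite{BC03,BK}.
Our lower bounds apply to this stronger notion, but our upper bounds concern only the radius.

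\end{document}
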